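# MAXIMUM-NORM CONVERGENCE OF SHIFTED QUADRATIC PENALTY FUNCTIONS: THE EXPONENT 5/2 FOR CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

Suppose a concave program has a saddle point whose multiplier vector has Euclidean norm at most a known number $R$. Fix a penalty weight $r$ and let $\kappa=2+R/(r\epsilon)$. We prove that $O(\kappa^{2/5}\log^{5/2}\kappa)$ exact maximizations of shifted quadratic penalty functions give a nearly optimal point that meets every constraint within $\epsilon$. Accelerated multiplier methods have the exponent $1/2$. Uniformly in the number of constraints, the exponent $2/5$ cannot be lowered by any method, randomized or not, that keeps the weight $r$ and returns an affine combination of its maximizers.

More generally, given a Euclidean bound on a solution, $N$ evaluations reduce the maximum norm of the gradient of a smooth convex function at the rate $N^{-5/2}$, and that of a Lipschitz monotone map at the rate $N^{-3/2}$, up to powers of $\log N$. In the Euclidean norm the best exponents are 2 and 1. All bounds count evaluations only.

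## Introduction

We study the program

$$\max: f(x),\qquad x\in X, \tag{1}$$

$$\text{ST}:\quad g_i(x)\ge 0,\ \ i\in I;\qquad g_i(x)=0,\ \ i\in\{1,\dots,m\}\setminus I. \tag{2}$$

It is called *concave* if $X$ is convex, $f$ and the $g_i$ with $i\in I$ are concave, and the other $g_i$ are affine. Norms without a subscript are Euclidean. A saddle point $(x^0,u^0)$ is assumed throughout. Thus $x^0$ is feasible, $u_i^0\ge0$ for $i\in I$, and

$$f(x)+\langle u^0,g(x)\rangle\le f(x^0),\qquad \forall x\in X. \tag{3}$$

Truemper [20] asked which weight, specified in advance, makes a maximizer of the quadratic penalty function satisfy each constraint within $\epsilon$. For inequalities whose multipliers are below $r_0$, he showed that $r=(\sqrt m+1)r_0/(2\epsilon)$ suffices.

A large weight makes the maximization ill-conditioned. The usual remedy is to keep $r$ moderate, shift the constraints, and maximize several times. For a shift $u\in\mathbb R^m$ let

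$$C(x,r,u)=f(x)+\langle u,d\rangle-r\|d\|^2,\qquad d_i=\begin{cases}\min(g_i(x),\,u_i/(2r)),&i\in I,\\ g_i(x),&i\notin I.\end{cases} \tag{4}$$

Up to a constant, this is the quadratic penalty function for the constraint functions $g_i-u_i/(2r)$. Solving a *penalty problem* means obtaining a maximizer $x$ of (4), together with $f(x)$ and $g(x)$. We assume that maximizers exist. A *method* selects each shift from the earlier answers.

The natural continuation of Truemper's question is how small the largest violation can be made with $N$ penalty problems of weight $r$. Suppose $\|u^0\|_\infty\le r_0$ and $N$ is at most a small constant times $m$. For concave programs we show that the answer is

$$\frac{\sqrt m\,r_0}{r\,N^{5/2}},$$

up to a power of $\log N$ (Theorems 2 and 3). Without concavity, the exponent for deterministic methods that return one of their maximizers is $1/2$ (Proposition 2). So if the factor $\sqrt m$ is dropped from Truemper's weight, the price is about $m^{1/5}$ penalty problems in the concave case, and of order $m$ in general.

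Earlier work falls into three groups.

*Penalty weights and Euclidean residuals.* Pinar and Zenios [16] give threshold weights for $\epsilon$-feasibility with a linear-quadratic penalty. Rockafellar [17] showed that, for a concave program, a penalty problem evaluates a smooth convex dual function and its gradient. The Euclidean norm of such a gradient can be reduced at the rate $N^{-2}$ ([8], [10], [14]), and no faster [13]. For nonexpansive maps and monotone equations the optimal Euclidean rate is $N^{-1}$ ([11], [15], [21]). To my knowledge, these were also the best known rates for the maximum norm under the same hypotheses. They give $m^{1/4}$ penalty problems above. Theorems 1 and 4 improve both rates by a factor $N^{1/2}$, up to logarithms.

*Other norms.* Diakonikolas and Guzmán [4] obtain small gradients by regularization when smoothness, distance and gradient are measured in one norm and its dual. Karmarkar, O'Carroll and Sidford [6] obtain the exponent $3/2$ for matrix games, using linearity. Guzmán [5] asked whether function values can be reduced faster when the domain is an $\ell_1$ ball. In our problem the solution may lie anywhere in a Euclidean ball, and the gain comes from the stopping criterion alone.

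*Methods used here.* Lemma 1 modifies the Steiner point argument for chasing nested convex bodies [3], and Theorem 1 uses the accelerated level step of Lan [9]. I recall recent work of Martínez-Rubio, Guzmán and coauthors that combines level methods with slowly moving centers for the question in [5]. I mention it from memory and claim no priority for that combination. The ingredients developed here are a dimension-free center for a sum of an $\ell_2$ ball and an $\ell_1$ ball, a regularizer that leads to such sums, and a lower bound with individually bounded multipliers.

## Centers of Nested Convex Sets

This section provides two tools. We write $B_p$ for the unit ball of $\|\cdot\|_p$ in $\mathbb R^m$. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on $m$.

**Lemma 1.** *Let $\alpha,\beta,\eta>0$ and $M=(\alpha+\beta)/\eta\ge1$. Let $S_0$ be a translate of $\alpha B_2+\beta B_1$. Every nonempty closed convex $S\subseteq S_0$ can be assigned a center $v(S)\in S$ with the following property. In any chain $S_0\supseteq S_1\supseteq\cdots$ of such sets, the number of indices $t$ with $\|v(S_t)-v(S_{t-1})\|>\eta$ is at most*

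$$8(\alpha/\eta)^2+64(\beta/\eta)\ln(16M). \tag{5}$$

**Proof.** We may take $S_0=\alpha B_2+\beta B_1$. Put $\tau=2\sqrt{\ln(16M)}$ and $\sigma=\tau\eta$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$, and let $\bar\gamma$ result from clipping each coordinate to $[-\tau,\tau]$. Define

$$h_S(\gamma)=\max\Big\{\sigma\langle\bar\gamma,b\rangle-\tfrac12\|a\|^2-\frac{\alpha^2}{2\beta^2}\|b\|^2:\ \|a\|\le\alpha,\ \|b\|_1\le\beta,\ a+b\in S\Big\}. \tag{6}$$

The maximizer $(a,b)$ is unique and continuous in $\gamma$. Set $v(S)=\mathbb E(a+b)$, which lies in $S$.

All values of (6) lie in $[-\alpha^2-\sigma\tau\beta,\ \sigma\tau\beta]$. This interval has length

$$H=\alpha^2+2\tau^2\eta\beta .$$

Let $S'\subseteq S$ have maximizer $(a',b')$, and let $D=h_S-h_{S'}$. Then $0\le D\le H$. We claim that

$$\mathbb ED\le\eta^2/8\quad\text{implies}\quad \|v(S)-v(S')\|\le\eta. \tag{7}$$

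Since $(a',b')$ is feasible in (6) for $S$, strong concavity gives $D\ge\frac12\|a-a'\|^2$. Hence

$$\|\mathbb E(a-a')\|\le\sqrt{2\,\mathbb ED}\le\eta/2 .$$

For the second component, note that $D$ is Lipschitz. By uniqueness of the maximizers,

$$\partial D/\partial\gamma_i=\sigma(b_i-b_i')\,\mathbf 1(|\gamma_i|<\tau)$$

almost everywhere. Gaussian integration by parts yields

$$\mathbb E(b-b')=\sigma^{-1}\mathbb E(\gamma D)+z,\qquad z_i=\mathbb E\big[(b_i-b_i')\mathbf 1(|\gamma_i|\ge\tau)\big].$$

Here $\|z\|_1\le2\beta$ and $\|z\|_\infty\le2\beta e^{-\tau^2/2}$. Therefore

$$\|z\|\le2\beta e^{-\tau^2/4}=\beta/(8M)\le\eta/8.$$

For every unit vector $w$,

$$\mathbb E\big[\langle w,\gamma\rangle D\big]\le\tau\,\mathbb ED+H\,\mathbb E(\langle w,\gamma\rangle-\tau)_+\le\tau\,\mathbb ED+He^{-\tau^2/2}.$$

As $1\le\tau\le4M$, we have $H/\sigma\le\eta(M^2/\tau+2\tau M)\le9\eta M^2$. Also $e^{-\tau^2/2}=1/(256M^2)$. It follows that

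$$\|\mathbb E(b-b')\|\le\frac{\mathbb ED}{\eta}+\frac{9\eta}{256}+\frac\eta8<\frac\eta2 ,$$

and (7) is proved.

Along a chain, the quantities $\mathbb ED$ sum to at most $H$. So at most $8H/\eta^2$ moves exceed $\eta$, and this number equals (5). Q.E.D.

From now on $k\ge2$ is an integer and $q=2+2\ln k$. Both applications of Lemma 1 will have

$$\alpha/\eta=12\sqrt k,\qquad \beta/\eta=12k\sqrt q. \tag{8}$$

In that case (5) is $O(k\log^{3/2}k)$.

**Definition 1.** *For $0<\mu\le1$, let $\psi$ be the convex conjugate of*

$$\psi^*(w)=\frac{\|w\|^2+k\|w\|_q^2}{2\mu}. \tag{9}$$

*Let $|\cdot|_K$ be the norm with unit ball $K=3\mu^{-1/2}\big(B_2+\sqrt{kq}\,B_1\big)$.*

**Lemma 2.** *The function $\psi$ has these properties.*

*(a) $\nabla\psi$ is $\mu$-Lipschitz, and $0\le\psi(u)\le\mu\|u\|^2/2$.*

*(b) $\langle\nabla\psi(u),u\rangle=2\psi(u)$ and $\psi^*(\nabla\psi(u))=\psi(u)$.*

*(c) $\psi(y)\ge\psi(u)+\langle\nabla\psi(u),y-u\rangle+\frac12|y-u|_K^2$ for all $u,y$.*

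**Proof.** Call a convex function $L$-smooth for a norm if it exceeds each of its tangent planes by at most $L/2$ times the squared distance from the point of tangency. We use two standard facts [1, Chapter 5]:

- A convex function is $L$-smooth for a norm exactly when its conjugate is $(1/L)$-strongly convex for the dual norm.
- The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for $\|\cdot\|_q$.

Part (a) holds because $\psi^*$ is $(1/\mu)$-strongly convex, vanishes at 0, and is at least $\|w\|^2/(2\mu)$. Part (b) follows from homogeneity of degree two and the equality case of Fenchel's inequality.

For (c), interpolation gives

$$\|w\|_q\le\big(e^{1-q/2}\|w\|\big)^{2/q}\big(e\|w\|_\infty\big)^{1-2/q}\le\|w\|/k+e\|w\|_\infty .$$

Since $q\le2k$,

$$\mu^{-1/2}\big(\|w\|^2+kq\|w\|_q^2\big)^{1/2}\le3\mu^{-1/2}\big(\|w\|+\sqrt{kq}\,\|w\|_\infty\big).$$

The right side is the norm dual to $|\cdot|_K$. Thus $\psi^*$ is 1-smooth for that norm, which gives (c). Q.E.D.

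## Small Gradients in the Maximum Norm

The following theorem is the basis of our result on penalty functions. An *evaluation* returns the value and the gradient of $\varphi$ at one point.

**Theorem 1.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let it have a minimizer $u^0$ with $\|u^0\|\le R$. Given $L$, $R$ and $k\ge2$, a deterministic method with $O(k\log^{5/2}k)$ evaluations finds $u$ such that*

$$\|\nabla\varphi(u)\|_p\le\frac{2LR}{k^{5/2-1/p}},\qquad \forall p\in[2,\infty], \tag{10}$$

$$\langle u,\nabla\varphi(u)\rangle\le LR^2/k^5. \tag{11}$$

**Proof.** Scale $\varphi$ so that $L=1$. Take $\mu=k^{-2}$ and $F=\varphi+\psi$. By Lemma 2, $\nabla F$ is 2-Lipschitz, $F$ has a unique minimizer $u^*$, and

$$F(u)-F(u^*)\ge\tfrac12|u-u^*|_K^2. \tag{12}$$

The method works in phases. It maintains a point $u$ and numbers $\ell,\Delta$ with

$$\ell\le F(u^*)\le F(u)\le\ell+\Delta. \tag{13}$$

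Initially $u=0$, $\Delta=R^2/2$ and $\ell=\varphi(0)-\Delta$. Then (13) holds because $F(u^*)\ge\varphi(u^0)\ge\varphi(0)-R^2/2$.

*One phase.* Put

$$S_0=u+\sqrt{2\Delta}\,K,\qquad\lambda=\ell+\Delta/2,\qquad\theta=1/k,\qquad\eta^2=k\Delta/8 .$$

By (12), $u^*\in S_0$. Use the centers of Lemma 1 for $S_0$ and $\eta$, and observe that (8) holds. Start with $S=S_0$, and repeat the following steps as long as $F(u)>\lambda+\Delta/4$.

1. Evaluate at $y=(1-\theta)u+\theta v(S)$, and form the tangent function $T(z)=F(y)+\langle\nabla F(y),z-y\rangle$.
2. Let $S'=\{z\in S:T(z)\le\lambda\}$. If $S'$ is empty, replace $\ell$ by $\lambda$ and end the phase.
3. Otherwise evaluate at $u'=(1-\theta)u+\theta v(S')$. Replace $u$ by $u'$ if $F(u')<F(u)$. Replace $S$ by $S'$.

If $F(u^*)\le\lambda$, no cut removes $u^*$. So an empty $S'$ proves that $F(u^*)>\lambda$. However the phase ends, (13) then holds with $3\Delta/4$ in place of $\Delta$.

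*Length of a phase.* In step 3 we have $T(u)\le F(u)$ and $T(v(S'))\le\lambda$. Hence

$$F(u')\le T(u')+\|u'-y\|^2\le(1-\theta)F(u)+\theta\lambda+\theta^2\|v(S')-v(S)\|^2 .$$

If the center moves by at most $\eta$, this gives

$$F(u')\le F(u)-\theta\Delta/4+\theta\Delta/8=F(u)-\Delta/(8k).$$

The value $F(u)$ starts at no more than $\lambda+\Delta/2$ and never increases. So there are at most $2k$ repetitions of this kind. By Lemma 1, there are $O(k\log^{3/2}k)$ others.

*The final point.* After $O(\log k)$ phases, $\Delta\le R^2/(4k^8)$. Smoothness of $F$ then gives

$$\|\nabla F(u)\|\le\sqrt{4\Delta}\le R/k^4. \tag{14}$$

Since $F(u)\le F(u^0)+\Delta$ and $\varphi(u)\ge\varphi(u^0)$, Lemma 2 yields

$$\psi^*(\nabla\psi(u))=\psi(u)\le\psi(u^0)+\Delta\le R^2/k^2 .$$

By (9),

$$\|\nabla\psi(u)\|\le\sqrt2R/k^2,\qquad\|\nabla\psi(u)\|_\infty\le\|\nabla\psi(u)\|_q\le\sqrt2R/k^{5/2}.$$

As $\nabla\varphi=\nabla F-\nabla\psi$ and $k\ge2$, these bounds and (14) prove (10) for $p=2$ and $p=\infty$. The remaining cases follow from $\|w\|_p\le\|w\|^{2/p}\|w\|_\infty^{1-2/p}$.

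Finally, Fenchel's inequality and (14) give

$$\langle u,\nabla\varphi(u)\rangle=\langle u,\nabla F(u)\rangle-2\psi(u)\le\psi^*(\nabla F(u))\le k^3\|\nabla F(u)\|^2\le R^2/k^5 .$$

Q.E.D.

For $p=2$, (10) is the known rate up to logarithms. For every $p>2$ its exponent is larger than 2.

## Shifted Quadratic Penalty Function

We return to (1)–(2) and define $\varphi(u)=\max_xC(x,r,u)$. The next facts are classical (see [17]). Their short proof is included.

**Proposition 1.** *Let $x$ maximize $C(\cdot,r,u)$, and let $d$ be given by (4).*

*(a) $\varphi(u)\ge\varphi(u^0)=f(x^0)$, and $\langle d,u-u^0\rangle\ge r\|d\|^2$.*

*(b) If the program is concave, then $\varphi$ is convex, $\nabla\varphi(u)=d$, and $\nabla\varphi$ is $1/(2r)$-Lipschitz.*

**Proof.** Let $\Omega$ consist of the pairs $(t,z)$ for which some $x'\in X$ has $t\le f(x')$, $z_i\le g_i(x')$ for $i\in I$, and $z_i=g_i(x')$ for $i\notin I$. Then

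$$\varphi(u)=\max_{(t,z)\in\Omega}\big[t+\langle u,z\rangle-r\|z\|^2\big], \tag{15}$$

and the maximum is attained at $(f(x),d)$. Thus $\varphi$ is convex and $d$ is a subgradient at $u$.

The set $\Omega$ contains $(f(x^0),0)$. By (3), $t+\langle u^0,z\rangle\le f(x^0)$ on $\Omega$. Therefore

$$f(x^0)\le\varphi(u)\le f(x^0)+\langle u-u^0,d\rangle-r\|d\|^2 ,$$

which proves (a).

In the concave case $\Omega$ is convex. Let $x',d'$ belong to another shift $u'$. The first-order condition for (15) gives

$$f(x)-f(x')+\langle u-2rd,\,d-d'\rangle\ge0 .$$

Adding the corresponding inequality for $u'$ yields $\langle u-u',d-d'\rangle\ge2r\|d-d'\|^2$. So $\varphi$ has a $1/(2r)$-Lipschitz selection of subgradients, and (b) follows. Q.E.D.

**Theorem 2.** *Let (1)–(2) be concave, and let $R\ge\|u^0\|$ be known. Fix $r,\epsilon>0$ and put $\kappa=2+R/(r\epsilon)$. There is a deterministic method that solves $O(\kappa^{2/5}\log^{5/2}\kappa)$ penalty problems, all of weight $r$, and whose last maximizer $x$ satisfies*

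$$g_i(x)\ge-\epsilon\ \ (i\in I),\qquad |g_i(x)|\le\epsilon\ \ (i\notin I),\qquad f(x)\ge f(x^0)-r\epsilon^2/2 .$$

**Proof.** By Proposition 1, a penalty problem is an evaluation of $\varphi$. Apply Theorem 1 with $L=1/(2r)$ and $k=\lceil\kappa^{2/5}\rceil$, and solve the penalty problem at the resulting $u$. By (10),

$$\|d\|_\infty\le R/(rk^{5/2})\le\epsilon .$$

Since $g_i(x)\ge d_i$, with equality for $i\notin I$, the claims about the constraints follow. By (11),

$$f(x)=\varphi(u)-\langle u,d\rangle+r\|d\|^2\ge f(x^0)-\frac{R^2}{2rk^5}\ge f(x^0)-\frac{r\epsilon^2}{2}.$$

Q.E.D.

If $\|u^0\|_\infty\le r_0$, one may take $R=\sqrt m\,r_0$. The weight $r=r_0/\epsilon$ then requires $O(m^{1/5}\log^{5/2}(2m))$ penalty problems. For a program with only inequalities and a known strictly feasible point, estimate (8) of [20] bounds $\sum_i u_i^0$, so it may also serve as $R$.

## Lower Bounds

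We now show that the exponent in Theorem 2 is best possible, even when each multiplier is bounded separately. We need a problem that is hard for $N$ evaluations and has dimension only $O(N)$. Randomized lower bounds that use dimension of order $N^2$, such as [18], would lose too much in the passage to the maximum norm. We therefore use the Wishart matrix technique of Braverman, Hazan, Simchowitz and Woodworth [2].

Let $\mathcal W_j$ denote the law of $ZZ^T$, where $Z$ is a $j\times(j+2)$ matrix of independent standard Gaussians. This law is invariant under rotations, and $\mathbb E\|Z\|\le\sqrt j+\sqrt{j+2}$. Two further standard facts are needed [12, §3.2].

- Each diagonal entry of the inverse matrix has the law $1/\chi_3^2$, whose mean is 1.
- The matrix can be written as
$$\begin{pmatrix}\omega&\omega\zeta^T\\ \omega\zeta&W'+\omega\zeta\zeta^T\end{pmatrix}, \tag{16}$$
where $\omega\sim\chi^2_{j+2}$, $\sqrt\omega\,\zeta$ is standard Gaussian, $W'\sim\mathcal W_{j-1}$, and these three are independent.

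**Lemma 3.** *Let $n=1200N$, $W\sim\mathcal W_n$, and let $b$ be a fixed unit vector. Suppose a method, possibly randomized, adaptively obtains the products $Wy_1,\dots,Wy_N$. With probability at least $1/2$, both of the following hold:*

$$\|W\|\le900n,\qquad\|W^{-1}b\|\le10\sqrt n, \tag{17}$$

$$\|Wy-b\|^2\ge\frac1{600n},\qquad\forall y\in\operatorname{span}(y_1,\dots,y_N). \tag{18}$$

**Proof.** Fix the random choices of the method. We may suppose that the $y_t$ are orthonormal, since a product with a vector in the earlier span is already known.

After $t$ products, extend $y_1,\dots,y_t$ to an orthonormal basis, and maximize $2\langle b,y\rangle-y^TWy$ over the first $t$ coordinates. What remains is a function

$$Q_t+2\langle b_t,z\rangle-z^TW_tz$$

of the other $j=n-t$ coordinates. Here $Q_t$ and $b_t$ are determined by the answers, and $W_t$ is a Schur complement of $W$.

Given the answers, $W_t$ has the law $\mathcal W_j$. To see this by induction, rotate the remaining basis so that $y_{t+1}$ comes first. The next answer reveals exactly the first column of $W_t$. By (16), the next Schur complement is independent of that column and has the required law.

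Write $b_t=(a,b')$ in the rotated basis. Completing the square gives

$$Q_{t+1}=Q_t+a^2/\omega,\qquad b_{t+1}=b'-a\zeta .$$

Now $\mathbb E(1/\omega)=1/j$, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2=(j-1)/j$. Hence $\mathbb E\|b_t\|^2\le1$ for all $t$, and

$$\mathbb EQ_N\le\sum_{t<N}\frac1{n-t}\le\frac{2N}n=\frac1{600}.$$

By Markov's inequality, each of the following five events fails with probability at most $1/10$:

$$Q_N\le\tfrac1{60},\quad b^TW^{-1}b\ge\tfrac1{30},\quad b^TW^{-1}b\le10,\quad\operatorname{tr}W^{-1}\le10n,\quad\|W\|\le900n .$$

Suppose all five occur. Then $\|W^{-1}b\|^2\le\|W^{-1}\|\,b^TW^{-1}b\le100n$. For $y$ in the span of the $y_t$,

$$10n\|Wy-b\|^2\ge(Wy-b)^TW^{-1}(Wy-b)\ge b^TW^{-1}b-Q_N\ge\tfrac1{60}.$$

Q.E.D.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $r,r_0>0$ and $1\le N\le cm$. Consider any method, possibly randomized, that solves $N$ penalty problems of weight $r$. Then there is a concave quadratic program with $m$ linear equations and with $\|u^0\|_\infty\le r_0$ on which, with probability at least $1/2$, every affine combination $x$ of the $N$ maximizers satisfies*

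$$\|g(x)\|_p\ge\frac{c\sqrt m\,r_0}{r\,N^{5/2-1/p}},\qquad\forall p\in[2,\infty]. \tag{19}$$

**Proof.** Let $n=1200N$, and take $c$ so small that $m'=m-n\ge2n$.

Kashin's theorem [7] provides an absolute $c_1>0$ and an $n$-dimensional subspace of $\mathbb R^{m'}$ on which $\|w\|_1\ge c_1\sqrt{m'}\,\|w\|$. Let the rows of $V$ be an orthonormal basis of this subspace. The set $VB_\infty$ has support function $\|V^Ty\|_1$, so it contains the Euclidean ball of radius $c_1\sqrt{m'}$.

Let $E=2^{-1/2}(I_n\ \ V)$, an $n\times m$ matrix with $EE^T=I_n$. Put

$$\nu=\frac1{1800\,nr},\qquad s=\frac{c_1r_0\sqrt{m'}}{10\sqrt{2n}} .$$

For $W$ and $b$ as in Lemma 3, consider the following program in $x\in\mathbb R^n$:

$$\max:\ f(x)=r\|x\|^2-\frac1{2\nu}(x+\nu sb)^TW^{-1}(x+\nu sb),\qquad\text{ST}:\ g(x)=E^Tx=0 .$$

Suppose (17) holds. Then $W^{-1}/(2\nu)\succeq rI_n$, so $f$ is concave. Moreover $\|\sqrt2\,sW^{-1}b\|\le c_1r_0\sqrt{m'}$. Hence there is a vector $u^0$, zero in its first $n$ coordinates, with

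$$Eu^0=sW^{-1}b,\qquad\|u^0\|_\infty\le r_0 .$$

The concave function $f(x)+\langle u^0,g(x)\rangle$ has gradient zero at $x=0$. Thus $(0,u^0)$ is a saddle point.

Since $\|g(x)\|=\|x\|$, the penalty problem with shift $u$ has the solution

$$x=\nu(WEu-sb),\qquad f(x)=r\|x\|^2-\tfrac\nu2(Eu)^TW(Eu).$$

Its answer is therefore determined by the single product $W(Eu)$, and Lemma 3 applies. Every affine combination of the maximizers has the form $x=\nu s(Wy-b)$, with $y$ in the span of the vectors $Eu$ used. So (18) gives

$$\|x\|\ge\frac{\nu s}{\sqrt{600n}}\ge\frac{c_2\sqrt m\,r_0}{rN^2}$$

for an absolute $c_2>0$. The first $n$ coordinates of $g(x)$ are $x/\sqrt2$. Consequently $\|g(x)\|_p\ge n^{1/p-1/2}\|x\|/\sqrt2$, which is (19).

Conditions (17) and (18) hold together with probability at least $1/2$ over $W$ and the choices of the method. Hence some fixed $W$ satisfying (17) has the asserted property. Q.E.D.

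In this example $\nabla\varphi(u)=g(x)$ at the maximizer $x$, and $\|u^0\|\le\sqrt m\,r_0$. So Theorem 3 also shows that no exponent in (10) can be increased, even for quadratic functions and randomized methods.

Truemper's theorem needs no concavity. The next result shows that Theorem 2 does.

**Proposition 2.** *Assume only a saddle point with $\|u^0\|_\infty\le r_0$.*

*(a) Start at $u=0$ and replace $u$ by $u-rd$ after each penalty problem. One of the first $N$ maximizers violates no constraint by more than $\sqrt m\,r_0/(r\sqrt N)$.*

*(b) Let $N\le m/2$. For every deterministic method with weight $r$ there are such a program, with $X$ finite, and a choice of maximizers for which each of the first $N$ violates some constraint by at least $\sqrt m\,r_0/(6r\sqrt N)$.*

**Proof.** By Proposition 1(a), each step lowers $\|u-u^0\|^2$ by at least $r^2\|d\|^2$. This proves (a).

For (b), let $h=\lfloor m/N\rfloor-1\ge m/(3N)$. Choose $N$ disjoint blocks of $h+1$ coordinates. In block $j$, let $e_j$ be the first coordinate vector, and let $w_j$ have the entry $h^{-1/2}$ in each of the other $h$ coordinates. Put $\delta=r_0\sqrt h/(3r)$. Take $X=\{0,\dots,N\}$, $I=\emptyset$, and

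$$f(0)=0,\quad g(0)=0,\qquad f(j)=3r\delta^2,\quad g(j)=\sigma_j\delta(e_j+w_j)\quad(j\ge1),$$

with signs $\sigma_j$ still to be chosen. For any signs, $x^0=0$ and $u^0=-3r\delta\sum_j\sigma_jw_j$ form a saddle point, and $\|u^0\|_\infty=r_0$. Also

$$C(0,r,u)=0,\qquad C(j,r,u)=r\delta^2+\sigma_j\delta\langle u,e_j+w_j\rangle .$$

When the method names $u$, choose among the indices with undecided sign one that maximizes $|\langle u,e_j+w_j\rangle|$. Fix its sign so that $C(j,r,u)\ge r\delta^2$. Whatever the later signs may be, the maximum of $C$ is now attained at an index $j\ge1$ with decided sign. Return that index. Its violation is $\delta\ge\sqrt m\,r_0/(6r\sqrt N)$. Q.E.D.

## Monotone Equations

The two lemmas of the first section also apply when there is no function to minimize. A map $G$ is *monotone* if $\langle G(u)-G(y),u-y\rangle\ge0$ for all $u,y$. Examples are the optimality conditions of smooth concave-convex games, and the map $(u-T(u))/2$ for nonexpansive $T$. The cuts below are modeled on the hyperplane projection method of Solodov and Svaiter [19].

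**Theorem 4.** *Let $G:\mathbb R^m\to\mathbb R^m$ be monotone and $L$-Lipschitz, with a zero $u^0$ of norm at most $R$. Given $L$, $R$ and $k\ge2$, a deterministic method with $O(k\log^{5/2}k)$ evaluations of $G$ finds $u$ such that*

$$\|G(u)\|_p\le\frac{2LR}{k^{3/2-1/p}},\qquad\forall p\in[2,\infty].$$

*Conversely, let $m\ge2N$. For every deterministic method there is such a map with $\|G(u)\|_p\ge LR/(3N^{3/2-1/p})$ at each of the first $N$ points evaluated.*

**Proof.** Let $L=1$, $\mu=1/k$ and $\Phi=G+\nabla\psi$. This map is 2-Lipschitz and strongly monotone, so it has a unique zero $u^*$. By Lemma 2(c),

$$\langle\Phi(y),y-u^*\rangle\ge|y-u^*|_K^2 . \tag{20}$$

Monotonicity of $G$ gives $\langle\nabla\psi(u^*),u^0-u^*\rangle\ge0$. Hence

$$\psi^*(G(u^*))=\psi(u^*)\le\psi(u^0)\le R^2/(2k).$$

It follows that

$$\|G(u^*)\|\le R/k,\qquad\|G(u^*)\|_\infty\le R/k^{3/2},\qquad|u^*|_K\le R/\sqrt k .$$

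It therefore suffices to find $u$ with $\|u-u^*\|\le R/k^{3/2}$. The set $K$ has Euclidean radius $O(k\sqrt q)$. So, starting from $u=0$, it is enough to halve a known bound on $|u-u^*|_K$ a total of $O(\log k)$ times.

Suppose $|u-u^*|_K\le\rho$. Take $S_0=u+\rho K$ and $\eta=\rho/4$, so that (8) holds. Given a nonempty $S_{t-1}$ with center $v$, put

$$y_t=v-\Phi(v)/2,\qquad\xi_t=\Phi(y_t),\qquad S_t=\{z\in S_{t-1}:\langle\xi_t,y_t-z\rangle\ge\rho^2/4\}.$$

From $\|\xi_t-\Phi(v)\|\le\|\Phi(v)\|$ we get $\langle\xi_t,v-y_t\rangle\ge\|\xi_t\|^2/4$. If $z\in S_t$, then $\xi_t\ne0$ and

$$\langle\xi_t,v-z\rangle\ge(\rho^2+\|\xi_t\|^2)/4\ge\rho\|\xi_t\|/2 .$$

Thus every move of the center is at least $\rho/2>\eta$. By Lemma 1, the set becomes empty after $O(k\log^{3/2}k)$ steps.

At that time $\min_t\langle\xi_t,y_t-z\rangle<\rho^2/4$ for all $z\in S_0$. By the minimax theorem there are weights $\lambda_t\ge0$ with sum 1 such that

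$$\sum_t\lambda_t\langle\xi_t,y_t-z\rangle<\rho^2/4,\qquad\forall z\in S_0 .$$

Finding them takes no further evaluation. Put $z=u^*$. Then (20) and convexity give $|\sum_t\lambda_ty_t-u^*|_K<\rho/2$, as required.

The converse is the usual chain construction (compare [15]). When the method names its $t$-th point, choose a unit vector $v_t$ supported on the first $2N$ coordinates and orthogonal to the first $t$ points and to $v_1,\dots,v_{t-1}$. With $s=R/\sqrt N$, let

$$T(u)=sv_1+\sum_{j<N}\langle v_j,u\rangle v_{j+1},\qquad G(u)=(u-T(u))/2 .$$

The $t$-th answer involves only $v_1,\dots,v_t$, so the construction is consistent. The map $T$ is nonexpansive. It fixes $sw$, where $w=\sum_jv_j$, and $\|sw\|=R$.

At each of the $N$ points,

$$\langle w,T(u)-u\rangle=s-\langle v_N,u\rangle=s.$$

The norm of $w$ dual to $\|\cdot\|_p$ is at most $(2N)^{1/2-1/p}\sqrt N$. Hölder's inequality completes the proof. Q.E.D.

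We close with a comment on computation. The theorems count penalty problems or evaluations, and treat the calculation of centers as free. A center may be replaced by the mean of $J$ independent samples of $a+b$ from (6). This mean lies in $S$, and by Chebyshev's inequality it is within $\eta/4$ of $v(S)$ except with probability $16M^2/J$. After applying Lemma 1 with $\eta/2$, each center can thus be obtained, with high probability, from a number of explicit convex programs that is polynomial in $k$.

This auxiliary work is heavy, and no practical speed is claimed. Whether the logarithmic factors can be removed, and whether a method with inexpensive steps attains the same exponents, remain open.
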